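# A short convergence proof for a corrected self adaptive spectral conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koorapetse and Kaelo state that their self adaptive spectral conjugate gradient method satisfies $\liminf\|F(x_k)\|=0$ whenever $F$ is monotone, Lipschitz continuous and has a zero. Their algorithm skips the hyperplane projection if the trial point does not increase the residual, and their proof does not treat this case. We show by a linear example in the plane that the theorem, read literally, is false. Under the original assumptions, we give a short direct proof of the theorem for the method that always projects, and more generally for the method that may skip the projection only below a residual threshold tending to zero. The proof rests on one estimate: the distance from the iterate to the separating hyperplane is at least a fixed multiple of the residual. It needs no boundedness of the iterates, no subsequences and no argument by contradiction. For the method that always projects, it also gives an $O(\epsilon^{-2})$ iteration bound.

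**Keywords:** Spectral conjugate gradient method, Hyperplane projection, Nonlinear monotone equations

**AMS Subject Classification:** 65H10, 65K05, 90C30, 90C56

## Introduction

We consider the equation

$$F(x)=0, \tag{1}$$

for a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ that is monotone, meaning that

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbb R^n. \tag{2}$$

Write $F_k=F(x_k)$. In the projection scheme of Solodov and Svaiter [1], a line search from $x_k$ along a direction $d_k$ finds a point $z_k=x_k+\alpha_kd_k$ for which

$$h_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|}$$

is positive. This number is the distance from $x_k$ to the hyperplane $H_k=\{x: F(z_k)^T(x-z_k)=0\}$, which separates $x_k$ from the solutions of (1). The next iterate is the nearest point of $H_k$:

$$x_{k+1}=x_k-h_k\frac{F(z_k)}{\|F(z_k)\|}. \tag{3}$$

Koorapetse and Kaelo [2] combined this scheme with a spectral three-term direction. Their main result, [2, Theorem 1], asserts that

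$$\liminf_{k\to\infty}\|F_k\|=0 \tag{4}$$

if $F$ is also Lipschitz continuous and (1) is solvable. They argue by contradiction after five lemmas, the last of which is quoted from [1].

Unified analyses of projection methods have been given by Gonçalves and Menezes [3] and by Ou and Li [4]. Recent short proofs appear in Jin, Wang and Deng [5, Lemma 4.2 and Theorem 4.1] and in Hamiss, Alshahrani and Syed [6, Section 4]. These first use (3) to show that the iterates are bounded and that $\alpha_k\|d_k\|\to0$. They then return to the line search, and finish with either convergent subsequences or a Lipschitz bound on the step.

In this paper, we bound $h_k$ directly. We show that $h_k\ge\gamma\|F_k\|$ for an explicit $\gamma>0$, after which convergence follows from a telescoping sum. Two observations shorten the argument.

- When steps are measured by their length $t_k=\|z_k-x_k\|$, only the angle of $d_k$ and a lower bound on its norm matter. This removes the upper bound on the spectral parameter, the uniform upper bound on $\|d_k\|/\|F_k\|$ and the lower bound on $\alpha_k$ used in [2].
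- The line search bounds both $\|F_k\|$ and $\|F(z_k)\|$ by multiples of $t_k$. This removes the successive boundedness arguments for $x_k$, $d_k$, $z_k$ and $F(z_k)$ used in [5], and the intermediate limit $\alpha_k\|d_k\|\to0$ used in [5, 6].

The tools themselves are classical. The orthogonality of the three-term correction goes back to Zhang, Zhou and Li [7] and is used in [2]. Examining the last rejected step is the standard backtracking argument, and the decrease of the distance to a solution under (3) is from [1]. A decrease by a multiple of the squared residual is familiar from projection methods for variational inequalities [8]. A related estimate of $h_k$, under an additional error bound, occurs in the rate analysis of [5, Theorem 4.2].

One qualification is unavoidable. The algorithm printed in [2] sets $x_{k+1}=z_k$ whenever $\|F(z_k)\|\le\|F_k\|$, while the result quoted from [1] applies only to (3). **With this rule, Theorem 1 of [2] is false, so we prove a corrected statement.** The assumptions on $F$, the direction, the line search, the parameter ranges and the conclusion (4) are all retained. Only the rule for skipping the projection is restricted. We also obtain (4) for every run of the printed algorithm for which the conclusion of [2, Lemma 5] holds, and hence for every run covered by the argument in [2].

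The next section states the method. The proof is in "Convergence analysis", and "A counterexample" shows that a correction is necessary.

## Algorithm

The direction of [2] is $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-\lambda_kF_k+\frac{(F_k^Ty_{k-1})\,d_{k-1}-(F_k^Td_{k-1})\,y_{k-1}}{D_k}, \tag{5}$$

where

$$s_{k-1}=x_k-x_{k-1},\qquad y_{k-1}=F_k-F_{k-1}+rs_{k-1},\qquad \lambda_k=\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|^2},$$

and, for any choice of $\mu_k>1/\lambda_k$,

$$D_k=\max\left\{\mu_kd_{k-1}^Ty_{k-1},\ -\eta F_{k-1}^Td_{k-1}+\mu_k\|d_{k-1}\|\|y_{k-1}\|\right\}. \tag{6}$$

The line search accepts a step $\alpha$ if

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{7}$$

To treat the printed and corrected methods together, we introduce thresholds $\tau_k\in[0,\infty]$.

**Algorithm 1**

1. Choose $x_0$, parameters $\sigma,\kappa,\eta>0$ and $r,\rho\in(0,1)$, a tolerance $\epsilon\ge0$ and thresholds $\{\tau_k\}$. Put $k=0$.
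2. Stop if $\|F_k\|\le\epsilon$.
3. Form $d_k$ as above.
4. Let $\alpha_k$ be the first of $\kappa,\kappa\rho,\kappa\rho^2,\dots$ that satisfies (7), and put $z_k=x_k+\alpha_kd_k$.
5. If $\|F(z_k)\|\le\min\{\|F_k\|,\tau_k\}$, put $x_{k+1}=z_k$ (a *shortcut*). Otherwise define $x_{k+1}$ by (3).
6. Increase $k$ by one and return to Step 2.

The choice $\tau_k\equiv\infty$ is the algorithm printed in [2]. The choice $\tau_k\equiv0$ always projects, because $F(z_k)\ne0$ by Lemma 2 below. This is the method to which the proof in [2] applies. Our correction is to require $\tau_k\to0$. It permits $\tau_k=\infty$ for any finite number of iterations, so it need not alter the experiments of [2], which have a fixed iteration limit.

Our standing hypotheses are those of [2].

**Assumption 1**

(i) $F$ satisfies (2).

(ii) There is a point $x^*$ with $F(x^*)=0$.

(iii) There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

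## Convergence analysis

The two lemmas concern any iteration with $F_k\neq0$ and hold for arbitrary thresholds. For $k\ge1$ they use two facts about the preceding iteration, namely $F_{k-1}^Td_{k-1}<0$ and $x_k\ne x_{k-1}$. They establish the same two facts for the current iteration, so by induction the algorithm is well defined.

**Lemma 1** *Under Assumption 1, $\|d_k\|\ge r\|F_k\|$, and the unit vector $u_k=d_k/\|d_k\|$ satisfies $-F_k^Tu_k\ge\frac13\|F_k\|$.*

*Proof* The case $k=0$ is clear. For $k\ge1$, monotonicity gives $\lambda_k\ge r$. In particular $y_{k-1}\ne0$, and (6) gives $D_k\ge\|d_{k-1}\|\|y_{k-1}\|/\lambda_k>0$. The fraction in (5) therefore has norm at most $2\lambda_k\|F_k\|$. It is also orthogonal to $F_k$, so

$$-F_k^Td_k=\lambda_k\|F_k\|^2,\qquad \lambda_k\|F_k\|\le\|d_k\|\le3\lambda_k\|F_k\|.$$

Both claims follow. □

**Lemma 2** *Under Assumption 1, the line search terminates, $F(z_k)\ne0$, and*

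$$\|x_{k+1}-x_k\|\ge h_k\ge\gamma\|F_k\|, \tag{8}$$

*where*

$$C=\max\left\{\frac1{\kappa r},\frac{3(L+\sigma)}{\rho}\right\},\qquad \gamma=\frac{\sigma}{C(C+L)}.$$

*Proof* In terms of the length $t=\alpha\|d_k\|$, the test (7) reads

$$-F(x_k+tu_k)^Tu_k\ge\sigma t. \tag{9}$$

By Lemma 1 and Lipschitz continuity, the left side is at least $\frac13\|F_k\|-Lt$. Thus every rejected length satisfies $\|F_k\|<3(L+\sigma)t$, and the search ends at some length $t_k>0$. Either $t_k=\kappa\|d_k\|\ge\kappa r\|F_k\|$, or $t_k/\rho$ was rejected. In both cases,

$$\|F_k\|\le Ct_k,\qquad\text{and hence}\qquad \|F(z_k)\|\le(C+L)t_k.$$

By (9), $F(z_k)^T(x_k-z_k)\ge\sigma t_k^2>0$. Therefore $F(z_k)\neq 0$ and

$$h_k\ge\frac{\sigma t_k^2}{(C+L)t_k}\ge\gamma\|F_k\|.$$

Finally, both branches of Step 5 place $x_{k+1}$ on $H_k$, so $\|x_{k+1}-x_k\|\ge h_k$. □

**Theorem 1** *Let Assumption 1 hold, and let $\{x_k\}$ be an infinite run of Algorithm 1.*

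*(a) If no shortcut is taken at any iteration $k\ge K$, then*

$$\sum_{k=K}^\infty\|F_k\|^2\le\frac{\|x_K-x^*\|^2}{\gamma^2},$$

*so $F_k\to0$. For $\tau_k\equiv0$ this holds with $K=0$.*

*(b) If $\tau_k\to0$, then $\liminf_{k\to\infty}\|F_k\|=0$.*

*Proof* (a) Put $w_k=F(z_k)/\|F(z_k)\|$. Monotonicity gives $w_k^T(z_k-x^*)\ge0$, that is, $w_k^T(x_k-x^*)\ge h_k$. By (8), a projection step $x_{k+1}=x_k-h_kw_k$ therefore satisfies

$$\begin{aligned}\|x_{k+1}-x^*\|^2&=\|x_k-x^*\|^2-2h_kw_k^T(x_k-x^*)+h_k^2\\&\le\|x_k-x^*\|^2-\gamma^2\|F_k\|^2.\end{aligned} \tag{10}$$

Summing over $k\ge K$ proves the claim.

(b) If there are finitely many shortcuts, apply (a). Otherwise $\|F_{k+1}\|\le\tau_k$ for infinitely many $k$. □

This completes the proof of the corrected theorem. The same estimates give two further results.

**Corollary 1** *Let Assumption 1 hold and let $\tau_k\equiv0$. If $\epsilon>0$, Algorithm 1 stops after at most $\|x_0-x^*\|^2/(\gamma\epsilon)^2$ iterations. If $\epsilon=0$, it either stops at a solution of (1) or converges to one.*

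*Proof* By (10), each completed iteration lowers $\|x_k-x^*\|^2$ by at least $\gamma^2\epsilon^2$, which gives the first claim. An infinite run is bounded by (10), so it has a cluster point $\bar x$, and $F(\bar x)=0$ by Theorem 1(a). Taking $x^*=\bar x$ in (10) shows that $\|x_k-\bar x\|$ is decreasing. Its limit must be zero. □

**Corollary 2** *Let Assumption 1 hold. For arbitrary thresholds, including $\tau_k\equiv\infty$, an infinite run satisfies (4) if and only if $\liminf_{k\to\infty}\|x_{k+1}-x_k\|=0$.*

*Proof* By (9) and monotonicity, $\sigma t_k\le-F(z_k)^Tu_k\le-F_k^Tu_k\le\|F_k\|$. The distance $\|x_{k+1}-x_k\|$ is either $t_k$ or $h_k\le t_k$. Together with (8), this gives

$$\gamma\|F_k\|\le\|x_{k+1}-x_k\|\le\sigma^{-1}\|F_k\|. \qquad\square$$

Lemma 5 of [2] asserts that $\|x_{k+1}-x_k\|\to0$ for every infinite run. Corollary 2 thus recovers the theorem of [2] for each run on which that assertion is true.

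## A counterexample

We now show that unrestricted shortcuts can prevent convergence. In the example, the fraction in (5) turns the direction until the iterates circle the solution. The residual decreases strictly at every step, so the projection is never used, but its limit is positive.

**Theorem 2** *Let*

$$F(x)=\frac34\begin{pmatrix}1&-1\\1&1\end{pmatrix}x,\qquad x\in\mathbb R^2.$$

*Take any $x_0\ne0$, $\sigma\in(0,\frac34]$ and $\rho\in(0,1)$, and set*

$$r=\frac14,\qquad\kappa=\frac8{15},\qquad\eta=\frac1{12},\qquad\mu_k=\frac1{\lambda_k}+\frac1{10}.$$

*If $0\le\epsilon\le\frac12\|F_0\|$ and $\tau_k\ge\|F_0\|$ for all $k$, then Algorithm 1 never stops, and*

$$\|F_k\|^2\ge\tfrac25\|F_0\|^2,\qquad\forall k\ge0.$$

The mapping is linear and strongly monotone, with zero $x^*=0$, so Assumption 1 holds. All parameters lie in the ranges allowed in [2], and the rule for $\mu_k$ is the one used in its experiments.

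*Proof* Identify $\mathbb R^2$ with $\mathbb C$, so that $F(x)=\frac34(1+i)x$. We continue to write $f^Td$ for the real inner product. Define

$$c_0=0,\qquad c_{k+1}=\frac{24(1+c_k^2)}{49+44c_k^2},\qquad a_k=\frac{(1-2c_k)(12+4c_k)}{25}.$$

From the identity

$$1-2c_{k+1}=(1-2c_k)\,\frac{1+2c_k}{49+44c_k^2},$$

induction gives $0\le c_k<\frac12$ and $1-2c_k\le24^{-k}$. Hence

$$0<a_k\le\frac{14}{25}\,24^{-k},\qquad\sum_{k=0}^\infty a_k\le\frac{14}{25}\cdot\frac{24}{23}<\frac35. \tag{11}$$

First let $\epsilon=0$. We show by induction that

$$0<\|F_k\|\le\|F_0\|,\qquad d_k=-(1+ic_k)F_k. \tag{12}$$

This is true for $k=0$. Suppose it holds for $k$.

*The first trial step is accepted.* We have $F(x_k+\kappa d_k)=F_k+\frac25(1+i)d_k$ and $\|d_k\|^2=(1+c_k^2)\|F_k\|^2\le\frac54\|F_k\|^2$. Therefore

$$-F(x_k+\kappa d_k)^Td_k=\|F_k\|^2-\tfrac25\|d_k\|^2\ge\tfrac25\|d_k\|^2\ge\sigma\kappa\|d_k\|^2,$$

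so $\alpha_k=\kappa$.

*The shortcut is taken.* Substituting (12) gives $F(z_k)=\frac15\big(3+2c_k-2(1+c_k)i\big)F_k$, and so

$$\|F(z_k)\|^2=\frac{13+20c_k+8c_k^2}{25}\|F_k\|^2=(1-a_k)\|F_k\|^2. \tag{13}$$

Thus $0<\|F(z_k)\|<\|F_k\|\le\|F_0\|\le\tau_k$, and $x_{k+1}=z_k$.

*The next direction has the stated form.* Now $s_k=\kappa d_k$ and

$$y_k=\left(1+\tfrac34i\right)s_k=\left(\tfrac8{15}+\tfrac25i\right)d_k.$$

It follows that $\lambda_{k+1}=1$, $\mu_{k+1}=\frac{11}{10}$ and $\|y_k\|=\frac23\|d_k\|$. By the Cauchy–Schwarz inequality, the second entry in (6) is the larger, so

$$D_{k+1}=\tfrac1{12}\|F_k\|^2+\tfrac{11}{15}\|d_k\|^2=\frac{49+44c_k^2}{60}\|F_k\|^2.$$

For plane vectors $f$ and $d\neq0$ we have

$$\big(f^T(id)\big)\,d-(f^Td)\,id=-\|d\|^2\,if,$$

as one checks on the real basis $f=d$, $f=id$. In the numerator of (5), the component of $y_k$ parallel to $d_k$ cancels. That numerator is therefore $-\frac25\|d_k\|^2\,iF_{k+1}$, and

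$$d_{k+1}=-F_{k+1}-\frac{24(1+c_k^2)}{49+44c_k^2}\,iF_{k+1}=-(1+ic_{k+1})F_{k+1}.$$

This completes the induction.

By (11) and (13),

$$\frac{\|F_k\|^2}{\|F_0\|^2}=\prod_{j<k}(1-a_j)\ge1-\sum_{j<k}a_j>\frac25.$$

In particular $\|F_k\|>\frac12\|F_0\|$ for all $k$, so the run is the same for every $\epsilon\le\frac12\|F_0\|$. □

Taking $\tau_k\equiv\infty$ disproves Theorem 1 of [2] as printed and, by (8), its Lemma 5 as well. More generally, the example applies whenever $\inf_k\tau_k>0$, on choosing $x_0$ small enough and $\epsilon=0$. Hence, among nonincreasing threshold sequences, $\tau_k\to0$ is necessary and sufficient for (4) to hold on every infinite run, for all admissible mappings, parameters and starting points. The parameters of the example are specially tuned, and it does not call the numerical results of [2] into question.

## Conclusion

For a solvable monotone Lipschitz equation, every iteration of the method of Koorapetse and Kaelo produces a separating hyperplane at distance at least $\gamma\|F_k\|$ from the iterate. If the method always projects, this estimate and a telescoping sum give square summability of the residuals and an explicit iteration bound. The original conclusion $\liminf\|F_k\|=0$ remains true when shortcuts are allowed below a vanishing threshold. With the unrestricted shortcut printed in [2], it can fail even for a strongly monotone linear mapping of the plane.
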